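# Short Proofs of Unbiasedness in Multi-Goal RL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blier and Ollivier (2021) proved that Hindsight Experience Replay (HER) is unbiased in deterministic environments: its mean update is the gradient of a squared Bellman error for some Euclidean norm. Their proof computes the law of the relabeled transitions, factorizes it, and determines its support. We prove the full theorem without computing this law. The gradient identity holds sample by sample, and the norm is definite because the states that exploration can approach form a set that no action leaves. We also shorten the proof of their policy gradient theorem for Dirac rewards, by differentiating the visitation density in place of the value measure.

&nbsp;

An agent trained to reach many goals is seldom rewarded, since it seldom reaches the goal it was given. *Hindsight Experience Replay* (Andrychowicz et al., 2017) creates rewards by replacing that goal with one achieved later in the trajectory. The new goal carries information about the outcome of the transition being replayed, and this can bias learning (Plappert et al., 2018).

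Blier and Ollivier (2021), cited below as [BO], prove that no such bias arises under deterministic dynamics. We take this as their main theorem (Theorem 2, stated formally as Theorem 8). It has three parts: a gradient identity, the definiteness of the norm in that identity, and the uniqueness of the fixed point for finite state spaces. For stochastic dynamics, they construct unbiased algorithms based on *Dirac rewards*.

The cause of *hindsight bias* is well understood. Schroecker and Isbell (2020) trace it to the law of the next state conditioned on the new goal. Levine and Feizi (2023) state the corresponding condition on the replay buffer, and Schramm et al. (2022) compute the likelihood ratio. These accounts bear on the first part of the theorem. We know of no proof of the theorem itself other than the one in [BO].

This paper gives two simplifications:

- We prove all three parts of the main theorem from the definitions, in one short step each (Theorem 1, Appendix A). The proof does not depend on how the new goal is chosen.
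- We derive the policy gradient theorem for Dirac rewards, with its small-radius limits, from one linear equation for the visitation density (Theorem 3, Appendix C). The argument extends from linear to arbitrary continuous goal maps.

No result of [BO] is used in the proofs.

## 1 Multi-Goal Environments and Hindsight Updates

**Setting.** The spaces $\mathcal S,\mathcal A,\mathcal G$ of states, actions and goals are separable metric spaces, for instance Euclidean or finite. State $s$ achieves the goal $\varphi(s)$. We fix a transition kernel $P$, a discount $0\le\gamma<1$ and a bounded measurable reward $R(s,g)$. The usual choice is $R_\varepsilon(s,g)=\mathbf 1_{\|\varphi(s)-g\|\le\varepsilon}$. The Bellman operator
$$TQ(s,a,g)=R(s,g)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}\sup_{a'}Q(s',a',g)$$
is, for each goal, a $\gamma$-contraction in the supremum norm. Its bounded fixed point is $Q^*=\lim_n T^n0$.

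An exploration trajectory is drawn by
$$g\sim\rho_{\mathcal G},\qquad s_0\sim\rho_0(\cdot|g),\qquad a_k\sim\pi_{\rm expl}(\cdot|s_k,g),\qquad s_{k+1}\sim P(\cdot|s_k,a_k).$$

**The HER update.** Draw an independent time $K$, with $p_K(k)=\mathbb P(K=k)>0$ for all $k\geq0$, and toss an independent coin. With probability $1-\alpha$, keep the goal: $g'=g$. Otherwise, choose $g'$ by any measurable rule, possibly random. The `future` rule studied in [BO] takes the goal achieved at a random later time. With their sign convention, the update is
$$\widehat{\delta\theta}_{\rm HER}=\tfrac12\,\partial_\theta\Big(Q_\theta(s_K,a_K,g')-R(s_K,g')-\gamma\sup_{a'}Q_{\rm tar}(s_{K+1},a',g')\Big)^2. \tag{1}$$
The target $Q_{\rm tar}$ is not differentiated. It may be a copy of the current $Q_\theta$.

**Standing conventions.** For HER we assume $\alpha<1$ and $\operatorname{supp}\rho_{\mathcal G}=\mathcal G$. The proof in [BO, Appendix B.1] uses both. Neither can simply be deleted, since some goal might then never be replayed.

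As in [BO], losses are assumed regular enough to be differentiated under the expectation. It suffices that targets, models and their $\theta$-derivatives be measurable and bounded, locally uniformly in $\theta$.

## 2 Hindsight Experience Replay with Deterministic Dynamics

**Theorem 1** ([BO], Theorems 2 and 8). *Suppose that the dynamics are deterministic and continuous, that each state can be reached from every other, and that exploration has full support on actions. Then, for some Euclidean norm,*
$$\mathbb E\big[\widehat{\delta\theta}_{\rm HER}\big]=\tfrac12\,\partial_\theta\|Q_\theta-TQ_{\rm tar}\|_{\rm HER}^2 .$$
*The function $Q^*$ is a fixed point of HER. For finite $\mathcal S$, it is the only fixed point of tabular HER.*

Appendix A contains the formal statement and the whole proof.

**The law of the new goal is not needed.** The starting observation, that the next state is a function of the state and action, is that of [BO]. They use it to factorize the law of the replayed transition. To get there, they integrate test functions over trajectories and introduce a visitation measure and a kernel of future goals. We apply the observation inside (1), before taking any expectation. Each sample is then an exact Bellman error, and its distribution is irrelevant to the identity.

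**Definiteness follows from invariance.** [BO] track the supports of all $k$-step kernels by induction, using a map defined on action sequences. We use a single set, the states whose neighborhoods all have a chance of being visited, and check that one action cannot leave it. The link between supports and reachable sets is classical (Meyn and Tweedie, 1993, Chapter 7; Chotard and Auger, 2019). The case needed here takes a few lines.

**Uniqueness needs one direction.** At a fixed point, the mean update vanishes in the direction $Q-TQ$, so this function has norm zero. [BO] state uniqueness without a separate argument.

## 3 Dirac Rewards with Stochastic Dynamics

Let $\lambda(\varepsilon)$ be the volume of an $\varepsilon$-ball in a Euclidean goal space. As $\varepsilon\to0$, the reward $R_\varepsilon/\lambda(\varepsilon)$ tends to the measure $\delta_{\varphi(s)}(dg)$. In this limit, [BO] treat values as measures on goals and learn their densities with respect to $\rho_{\mathcal G}$.

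### 3.1 Q-learning and Policy Evaluation

**Theorem 2** ([BO], Theorems 4 and 5). *The $\delta$-DQN and $\delta$-TD$(n)$ updates are unbiased descent directions for their Bellman losses.*

Appendix B proves this for completeness. The argument is that of [BO], carried out once for both algorithms. The loss has the form used in least-squares density ratio estimation (Kanamori et al., 2009).

### 3.2 Policy Gradient via the Visitation Density

Write $J_\varepsilon$ for the expected return with reward $R_\varepsilon$, and $J$ for the return with Dirac rewards.

**Theorem 3** ([BO], Theorems 6, 7 and 20). *For environments with continuous, compactly supported densities, $J_\varepsilon/\lambda(\varepsilon)$ and its gradient converge to $J$ and its gradient. As the critic converges weakly to the value measure, the mean $\delta$-Actor-Critic update converges to a positive multiple of $\partial_\theta J$.*

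The proof in [BO] separates the value measure into a Dirac mass and a density. It derives a Bellman equation for the density, differentiates and solves it, and recombines the two parts. It then applies the ordinary policy gradient theorem to $J_\varepsilon$ and compares the results.

In Appendix C we use the discounted visitation density $u(s,g)$, which is continuous and does not depend on the reward. The return $J$ integrates $u$ over the graph of $\varphi$, while $J_\varepsilon/\lambda(\varepsilon)$ first averages $u$ over nearby goals. Only $u$ has to be differentiated.

The ingredients are known. Goal-reaching values are read as visitation densities by Schroecker and Isbell (2020) and Eysenbach et al. (2022). Differentiating the linear equation of a visitation law is standard perturbation theory, going back at least to Schweitzer (1968). See Pratticò et al. (2026) for a recent use of resolvents in policy gradients.

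## 4 Limitations and Future Work

The three theorems are due to Blier and Ollivier. Our contribution is the shorter proofs of Theorems 1 and 3 and the extensions noted after them.

The theorems concern mean updates. They do not give convergence of training with function approximation, and the support argument gives no rate. Quantitative bounds would need a quantitative form of reachability.

In Theorem 3, we state explicitly that initial states lie in a compact set. The original proof uses this too, and Appendix C shows that some such condition is necessary.

## 5 Conclusion

In a deterministic environment, every HER sample is an exact Bellman error, and the samples that keep their goal already make the norm definite. These two facts give the main theorem of [BO]. For Dirac rewards, passing to the visitation density reduces the policy gradient theorem to calculus on continuous functions.

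## A Proof of the Theorem on HER

For finite $\mathcal S$, a *table* is a bounded measurable function $Q(s,a,g)$ that is continuous in $a$. A table $Q$ is a *fixed point of tabular HER* if, for every table $h$, the mean update for $Q_\theta=Q+\theta h$ and $Q_{\rm tar}=Q$ vanishes at $\theta=0$. These are the usual notions when $\mathcal A$ and $\mathcal G$ are also finite.

**Theorem 4 (Formal statement of Theorem 1).** *Assume that:*

- *$P(\cdot|s,a)=\delta_{\psi(s,a)}$, with $\psi$ continuous;*
- *any state leads to any other by some finite sequence of actions;*
- *$\pi_{\rm expl}(\cdot|s,g)$ has support $\mathcal A$ for all $s,g$.*

*Set $X=(s_K,a_K,g')$ and $\|f\|_{\rm HER}^2=\mathbb E[f(X)^2]$. Then:*

**(a)** *$\mathbb E[\widehat{\delta\theta}_{\rm HER}]=\frac12\partial_\theta\|Q_\theta-TQ_{\rm tar}\|^2_{\rm HER}$, and the update is zero when $Q_\theta=Q_{\rm tar}=Q^*$.*

**(b)** *$\|\cdot\|_{\rm HER}$ is a Euclidean norm on the continuous functions on $\mathcal S\times\mathcal A\times\mathcal G$ for which it is finite.*

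**(c)** *If $\mathcal S$ is finite, $Q^*$ is a fixed point of tabular HER, and every fixed point $Q$ satisfies $Q(\cdot,\cdot,g)=Q^*(\cdot,\cdot,g)$ for $\rho_{\mathcal G}$-almost every $g$. Thus $Q=Q^*$ everywhere if $\mathcal G$ is discrete (for instance $\mathcal G=\varphi(\mathcal S)$), or if both functions are continuous.*

**Proof.** **(a)** Since $s_{K+1}=\psi(s_K,a_K)$, formula (1) reads
$$\widehat{\delta\theta}_{\rm HER}=\tfrac12\,\partial_\theta\big[(Q_\theta-TQ_{\rm tar})(X)\big]^2 .$$
This is zero when $Q_\theta=Q_{\rm tar}=Q^*$. Taking expectations gives the identity.

**(b)** The seminorm comes from the bilinear form $\mathbb E[f_1(X)f_2(X)]$, so only definiteness needs proof.

Fix $g$, and let $\mathbb P_g$ be the law of the trajectory with this goal. Let $F$ be the set of states each of whose neighborhoods is visited with positive probability. It is nonempty, as it contains the support of $\rho_0(\cdot|g)$. If $U\subset\mathcal S$ is open and meets $F$, and $W\subset\mathcal A$ is open and nonempty, then for some $k$
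$$\mathbb P_g(s_k\in U,\ a_k\in W)=\mathbb E_g\big[\mathbf 1_U(s_k)\,\pi_{\rm expl}(W|s_k,g)\big]>0. \tag{2}$$

Take $s\in F$ and $a\in\mathcal A$. By continuity, any neighborhood of $\psi(s,a)$ contains $\psi(U\times W)$ for some open $U\ni s$ and $W\ni a$. By (2), it contains $s_{k+1}$ with positive probability. Hence $\psi(s,a)\in F$. No action leaves $F$, so reachability gives $F=\mathcal S$. Therefore (2) applies to all nonempty open $U$ and $W$.

Counting only the samples for which the coin keeps the goal,
$$\|f\|_{\rm HER}^2\ \ge\ (1-\alpha)\int\sum_k p_K(k)\,\mathbb E_g\big[f(s_k,a_k,g)^2\big]\,\rho_{\mathcal G}(dg).$$
By (2), the sum is positive whenever $f(\cdot,\cdot,g)$ is continuous and not identically zero. So, for measurable $f$ continuous in $(s,a)$,
$$\|f\|_{\rm HER}=0\quad\Longrightarrow\quad f(\cdot,\cdot,g)=0\ \text{ for }\rho_{\mathcal G}\text{-almost every }g. \tag{3}$$
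These goals are dense, because $\rho_{\mathcal G}$ has full support. If $f$ is also continuous in $g$, then $f=0$.

**(c)** If $Q$ is a table, so is $TQ$. Indeed, it depends on $(s,a)$ only through the locally constant pair $(s,\psi(s,a))$, and the supremum may be taken over a countable dense set of actions. Hence the uniform limit $Q^*=\lim T^n0$ is a table, and it is a fixed point by (a).

Conversely, let $Q$ be a fixed point and take $h=Q-TQ$. By (a), the mean update in direction $h$ is $\|h\|^2_{\rm HER}$, so this norm is zero. By (3), $Q=TQ$ at almost every goal. At such a goal, contraction gives $Q=Q^*$. ∎

**Remarks.** The set $F$ is closed, so it is enough that the states reachable from each state be dense. For non-discrete goal spaces, the null set in (c) cannot be avoided among all tables: changing $Q$ at a goal replayed with probability zero does not affect the mean update.

## B Temporal Differences with Dirac Rewards

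Let $x$ be a random input, $Z_\theta(x,dg')=f_\theta(x,g')\rho_{\mathcal G}(dg')$ a model, and $Y(x,dg')$ a target measure. Following [BO, Appendix C.2], the Bellman loss is half the squared $L^2$ distance between densities, with its $\theta$-independent and possibly infinite term removed:
$$\ell(\theta)=\mathbb E\Big[\tfrac12\int f_\theta(x,g')^2\rho_{\mathcal G}(dg')-\int f_\theta(x,g')\,Y(x,dg')\Big].$$
The two algorithms correspond to the following choices.

| | $x$ | Sampled transitions | $f_\theta$ | $Y$ | $y(g')$ |
|---|---|---|---|---|---|
| $\delta$-DQN | $(s_0,a_0)$ | $n=1$ step from $P$ | $q_\theta$ | $TQ_{\rm tar}$ | $\gamma\sup_{a'}q_{\rm tar}(s_1,a',g')$ |
| $\delta$-TD$(n)$ | $(s_0,g)$ | $n$ steps of $\pi$ with goal $g$ | $m_\theta$ | $(T^\pi)^nM_{\rm tar}$ | $\gamma^n m_{\rm tar}(s_n,g,g')$ |

Here $T$ and $T^\pi$ are the optimal and on-policy Bellman operators with reward $\delta_{\varphi(s)}$. The functions $q_{\rm tar}$ and $m_{\rm tar}$ are the densities of $Q_{\rm tar}$ and $M_{\rm tar}$. In both cases, the definition of the operator gives
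$$Y(x,\cdot)=\mathbb E\Big[\sum_{l<n}\gamma^l\delta_{\varphi(s_l)}+y\,\rho_{\mathcal G}\ \Big|\ x\Big]. \tag{4}$$

**Theorem 5 (Formal statement of Theorem 2).** *With $g'\sim\rho_{\mathcal G}$ drawn independently, the update*
$$\widehat{\delta\theta}=\sum_{l<n}\gamma^l\,\partial_\theta f_\theta(x,\varphi(s_l))+\partial_\theta f_\theta(x,g')\,\big(y(g')-f_\theta(x,g')\big)$$
*has mean $-\partial_\theta\ell$. The mean is zero when the model and the target network both equal a solution of the Bellman equation.*

**Proof.** Differentiation gives
$$-\partial_\theta\ell=\mathbb E\int\partial_\theta f_\theta(x,g')\,(Y-Z_\theta)(x,dg').$$
Substituting (4) turns the right side into $\mathbb E[\widehat{\delta\theta}]$. At a solution of the Bellman equation, $Y=Z_\theta$. ∎

## C Policy Gradient with Dirac Rewards

### C.1 Assumptions and Statement

We work in the setting of [BO, Assumption 1 and Theorem 20]:

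- $\mathcal S$ and $\mathcal G$ are finite-dimensional vector spaces, $\varphi$ is linear and onto, and $\mathcal A$ is a compact subset of a finite-dimensional space.
- Goals, initial states and transitions have continuous densities $p_{\mathcal G}(g)$, $p_0(s|g)$ and $p(s'|s,a)$.
- $p_{\mathcal G}$ has compact support, and all $p_0(\cdot|g)$ and $p(\cdot|s,a)$ vanish outside one compact set $K_{\mathcal S}$.
- The policy density $\pi_\theta(a|s,g)$ is positive, and both $\pi_\theta$ and $\partial_\theta\pi_\theta$ are jointly continuous in $(\theta,a,s,g)$.

The support condition on $p_0$ is implicit in [BO], whose proof integrates initial states over $K_{\mathcal S}$.

Let $V_\varepsilon(s,g)$ be the value of $\pi_\theta$ for the reward $R_\varepsilon$. For the trajectory from $s$ with goal $g$, we show below that
$$\mathbb E\sum_{t\ge1}\gamma^t\delta_{\varphi(s_t)}(dg')=\tilde m(s,g,g')\,dg'$$
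with $\tilde m$ continuous. The *value measure* of [BO] is
$$V(s,dg)=\delta_{\varphi(s)}(dg)+\tilde m(s,g,g)\,dg.$$
With $u_0(s,g)=p_{\mathcal G}(g)p_0(s|g)$, the returns are
$$J_\varepsilon=\int u_0(s,g)\,V_\varepsilon(s,g)\,ds\,dg,\qquad J=\int u_0(s,g)\,V(s,dg)\,ds .$$

**Theorem 6 (Formal statement of Theorem 3).**

**(a)** *$J_\varepsilon$ and $J$ are differentiable in $\theta$. As $\varepsilon\to0$,*
$$J_\varepsilon/\lambda(\varepsilon)\to J,\qquad \partial_\theta J_\varepsilon/\lambda(\varepsilon)\to\partial_\theta J .$$

**(b)** *Let $c=\int p_{\mathcal G}^2$. Draw $g$ with density $p_{\mathcal G}^2/c$, and $s$ from the discounted visitation law $(1-\gamma)\sum_t\gamma^t\,\mathrm{Law}(s_t|g)$ of $\pi_\theta$. Then draw $a\sim\pi_\theta(\cdot|s,g)$ and $s'\sim P(\cdot|s,a)$. If the measures $v_j(s,g)\,ds\,\rho_{\mathcal G}(dg)$ converge weakly to $V(s,dg)\,ds$ as $j\to\infty$, then*
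$$\mathbb E\Big[\partial_\theta\log\pi_\theta(a|s,g)\,\big(\gamma v_j(s',g)-v_j(s,g)\big)\Big]\ \longrightarrow\ \frac{1-\gamma}{c}\,\partial_\theta J .$$

### C.2 Proof

Take $\varepsilon\le1$, and let $B\subset\mathcal G$ be a closed ball containing the $1$-neighborhood of $\varphi(K_{\mathcal S})\cup\operatorname{supp}p_{\mathcal G}$. We work in the Banach space $C(K_{\mathcal S}\times B)$, and integrate states over $K_{\mathcal S}$ and goals over $B$. Define a bounded operator and two bounded linear forms by
$$Lf(s',g)=\int f(s,g)\,\pi_\theta(a|s,g)\,p(s'|s,a)\,ds\,da,$$
$$D_\varepsilon f=\frac1{\lambda(\varepsilon)}\int fR_\varepsilon\,ds\,dg,\qquad Df=\int f(s,\varphi(s))\,ds .$$
By uniform continuity, $D_\varepsilon f\to Df$ for every $f$.

**Values as integrals of visitation densities.** For $t\ge1$, the kernel of $L^t$ is the $t$-step transition density $p_t(s'|s,g)$. It is continuous and vanishes for $s'\notin K_{\mathcal S}$. As an average of values of $p$ on a fixed compact set, it is bounded independently of $t$. Hence $\kappa=\sum_{t\ge1}\gamma^tp_t$ is continuous, and the series $N=\sum_{t\ge0}\gamma^tL^t$ converges in operator norm to $(I-\gamma L)^{-1}$. Explicitly,
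$$Nf(s',g)=f(s',g)+\int f(s,g)\,\kappa(s'|s,g)\,ds .$$

Choose linear coordinates $s'=(g',z)$ with $\varphi(s')=g'$, and normalize $dz$ so that $ds'=dg'\,dz$. Then
$$V_\varepsilon(s,g)=R_\varepsilon(s,g)+\int\kappa(s'|s,g)R_\varepsilon(s',g)\,ds',\qquad \tilde m(s,g,g')=\int\kappa\big((g',z)\,|\,s,g\big)\,dz .$$
In particular, $\tilde m$ exists and is continuous. By Fubini's theorem, for every $f$,
$$\frac1{\lambda(\varepsilon)}\int fV_\varepsilon\,ds\,dg=D_\varepsilon Nf,\qquad \int f(s,g)\,V(s,dg)\,ds=DNf. \tag{5}$$
In the second identity, both sides equal $Df+\int f(s,\varphi(s'))\,\kappa(s'|s,\varphi(s'))\,ds\,ds'$.

**Proof of (a).** Let $u=Nu_0$, the discounted sum of the densities of $(s_t,g)$. Since $\partial_\theta\pi_\theta$ is uniformly continuous on compact sets, $L$ is differentiable in $\theta$ in operator norm. So is the inverse $N$ of $I-\gamma L$. Differentiating $u=u_0+\gamma Lu$ gives
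$$\partial_\theta u=Nh,\qquad h(s',g)=\gamma\int u(s,g)\,\partial_\theta\pi_\theta(a|s,g)\,p(s'|s,a)\,ds\,da. \tag{6}$$
By (5), $J_\varepsilon/\lambda(\varepsilon)=D_\varepsilon u$ and $J=Du$. The forms $D_\varepsilon$ and $D$ do not depend on $\theta$. Both limits therefore follow from $D_\varepsilon f\to Df$, applied to $u$ and to each component of $\partial_\theta u$.

**Proof of (b).** The sample $(g,s,a,s')$ has density
$$\frac{1-\gamma}{c}\,p_{\mathcal G}(g)\,u(s,g)\,\pi_\theta(a|s,g)\,p(s'|s,a).$$
Its product with $|\partial_\theta\log\pi_\theta|$ is compactly supported and at most a constant times $p_{\mathcal G}(g)$. So the update is integrable and Fubini's theorem applies. The term $v_j(s,g)$ contributes zero, because $\int\partial_\theta\pi_\theta\,da=0$. The mean update is thus
$$\frac{1-\gamma}{c}\int h(s',g)\,v_j(s',g)\,ds'\,\rho_{\mathcal G}(dg).$$
By (6), $h$ extends by zero to a continuous, compactly supported function on $\mathcal S\times\mathcal G$. By weak convergence, (5) and (6), the integral tends to
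$$\int h(s',g)\,V(s',dg)\,ds'=DNh=D\,\partial_\theta u=\partial_\theta J .\qquad ∎$$

### C.3 Remarks on the Assumptions

**Nonlinear goal maps.** Linearity of $\varphi$ served only to construct $\tilde m$. For any continuous $\varphi$, define $V(s,\cdot)$ as the image under $\varphi$ of the measure $\delta_s+\kappa(s'|s,\varphi(s'))\,ds'$. This agrees with the earlier definition in the linear case and satisfies (5), so Theorem 6 holds with the same proof. [BO] had suggested an extension to submersions.

**Initial states.** Continuity of $p_0$ alone does not make $J$ finite. Take $\mathcal S=\mathbb R^2$, $\varphi(x,z)=x$ and
$$p_0\big((x,z)\,|\,g\big)=\tfrac1{2\pi}\,e^{-|x-g|(1+z^2)}.$$
This is a continuous probability density, yet time zero contributes $\frac1{2\pi}\int p_{\mathcal G}(x)\,dx\,dz=\infty$ to $J$.
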